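\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\rev}{rev}
\newcommand{\T}{\mathbb{T}}
\newcommand{\pc}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ess}{\epsilon_{\mathrm{ss}}}
\newcommand{\est}{\epsilon_{\mathrm{st}}}
\newcommand{\ecp}{\epsilon_{\mathrm{cp}}}

\title{\Large Noise Thresholds for Superstabilizing ARX Models\\ from Amplitude-Limited Error-in-Variables Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
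This paper bounds the noise tolerance that is lost when superstability replaces stability in data-driven control. The plant is an identifiable single-input single-output Autoregressive with Exogenous Input (ARX) model with $n$ output lags and $n-1$ input lags. Its input and output stay in $[-1,1]$ for all time, and both are recorded with worst-case errors of size $\epsilon$. A noise threshold is the supremal $\epsilon$ at which some experiment, chosen with knowledge of the plant, allows one linear compensator to stabilize (or superstabilize) every consistent model. Both thresholds are shown to lie within a factor $O(n)$ of $\min\{\sigma_n,(1-\sigma_1^2)^{1/2}\}$, where $\sigma_i$ are the Hankel singular values of a normalized coprime factorization. When the compensator order is free, superstability therefore costs a factor $O(n^2)$, uniformly over all such plants. Examples show that the cost can grow linearly in $n$, and that it is unbounded at every fixed compensator order. For steady-state sinusoidal experiments, the worst-case cost is exactly of order $n$.
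\end{abstract}

\section{Introduction}
\label{sec:intro}

Data-driven control seeks a controller that works for every model compatible with a record of measurements \citep{waarde2020}. In the Error in Variables (EIV) setting the recorded inputs and outputs are both noisy, and the set of compatible models is in general nonconvex. \citet{miller2022} design output feedback for ARX models in this setting by asking for superstability \citep{polyak2002}, which is a convex condition on the compensator. They assume that the consistency set is compact. Their experiments show performance degrading with the noise level and improving with more samples and a higher compensator order.

Superstability is only sufficient for stability, and it depends on the chosen coefficients of the compensator rather than on its transfer function. This raises a question. If samples and compensator order are unlimited, how much noise can superstabilization tolerate, and how much more could ordinary stabilization tolerate?

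Other work on EIV control provides synthesis conditions for a given record, from input-state data \citep{miller2022state,bisoffi2024} or input-output data \citep{li2024}. The closest result on noise limits is by \citet{peregudin2026a}. They compute exact ceilings over all bounded-input experiments for first-order plants with process noise and exact state measurements. They also give an upper bound on the long-horizon limit in higher dimension, and leave open matching constructions, measurement errors, and the gap between stabilization and quadratic certificates. The thresholds below use their order of quantifiers. Short input-state experiments are compared with a plant-informed benchmark in \citep{peregudin2026b}, and \citet{zeng2023} derive sample-complexity lower bounds from plants that cannot be simultaneously stabilized. We are not aware of an earlier two-sided estimate of the EIV noise threshold at general order, or of a plant-independent bound on the noise tolerance lost to superstability.

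The results of this paper concern identifiable plants with $n$ output lags and $n-1$ input lags, signals bounded for all time, and worst-case noise. They are as follows.
\begin{itemize}
\item The thresholds for stabilization and superstabilization are determined within a factor $O(n)$. The governing quantity is the smaller of two optimal stability margins, one forward and one backward in time.
\item Superstability with free compensator order costs a factor of at most $O(n^2)$, and of at least order $n$ for some plants. For sinusoidal experiments the two bounds match at order $n$.
\item No plant-independent bound holds at a fixed compensator order, even for $n=4$.
\item If compensators may have direct feedthrough, the threshold for mere compactness of the consistency set is also within $O(n^2)$ of the threshold for superstabilization.
\end{itemize}

The proofs use several classical tools: optimal coprime-factor margins \citep{glover1989}, the chordal distance and its winding-number test \citep{vinnicombe1993}, the comparison of peak and energy gains \citep{boyd1987}, and the conformal map of gain-margin theory \citep{tannenbaum1980}. Hankel singular values of normalized factors are known to control order reduction in the gap metric \citep{georgiou1993}. Common stable factors are used to convexify robust synthesis in \citep{rantzer1994}. The main step here is to compare two closed loops of each consistent model, one stabilized forward in time and one backward. The two loops are close on the unit circle, which forces both to be nearly constant.

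Section \ref{sec:prelim} collects notation and two classical lemmas. Section \ref{sec:thresholds} defines the thresholds and states the main theorem. Sections \ref{sec:below} and \ref{sec:above} prove its lower and upper bounds. Section \ref{sec:examples} gives the examples. Section \ref{sec:ext} treats sinusoidal data, feedthrough and other lag structures, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The symbol $\lambda$ denotes both the lag operator and a complex variable. The unit circle is $\T$, and $H^\infty$ is the space of bounded analytic functions on the unit disc. Polynomials have real coefficients. A polynomial is \emph{stable} if it has no zero in the closed disc. The reversal of a polynomial of degree at most $k$ is $\rev_k p=\lambda^k p(1/\lambda)$, which has the same modulus as $p$ on $\T$.

The Euclidean norm of a pair is $\abs{\cdot}$. For a function $f=\sum_k f_k\lambda^k$ on $\T$, set $\norm{f}_\infty=\sup_\T\abs{f}$ and $\norm{f}_1=\sum_k\abs{f_k}$. The norm $\norm{\cdot}_1$ of a pair is the sum over its entries.

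\subsection{ARX Models and Superstability}

Fix $n\geq2$. The plant is a pair $\theta=(A,B)$ with dynamics
\begin{equation}
Ay=Bu,\qquad A=1+\textstyle\sum_{i=1}^{n}a_i\lambda^i,\qquad B=\sum_{i=1}^{n-1}b_i\lambda^i .
\end{equation}
The constant term is included in $A$. The lags $(n_a,n_b)=(n,n-1)$ form the largest class allowed by the convention $n_a>n_b$ of \citet{miller2022}, and their example is of this type.

Let $\V$ be the space of pairs $v=(E,F)$ with $\deg E\leq n$, $\deg F\leq n-1$ and $F(0)=0$. The \emph{models} are the elements of $\V$ with $E(0)=1$. Differences of models form the subspace $\V_0$ on which $E(0)=0$. Define
\begin{equation}
R_v=AF-BE,\qquad E^\#=\rev_nE,\qquad F^\#=\rev_{n-1}F .
\end{equation}

A \emph{compensator} is a pair of polynomials $(X,Y)$ with $X(0)=1$ and $Y(0)=0$. Its order is the larger of the two degrees. It \emph{stabilizes} a model $(A',B')$ if $A'X+B'Y$ is stable, and it \emph{superstabilizes} the model if
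\begin{equation}
\norm{A'X+B'Y-1}_1<1 .
\end{equation}

\subsection{Stability Margins}

Let $P,Q$ be coprime polynomials of degree at most $n$. Their spectral factor is the stable polynomial $D$ with $\deg D\leq n$, $D(0)>0$ and $\abs{D}=\abs{(P,Q)}$ on $\T$. The optimal coprime-factor margin $\mathfrak b(P,Q)\in(0,1]$ is defined by
\begin{equation}
1/\mathfrak b(P,Q)=\inf\{\norm{(f,g)}_\infty \mid f,g\in H^\infty,\ Pf+Qg=D\}.
\end{equation}
\citet{glover1989} show that $\mathfrak b(P,Q)^2=1-\norm{H}^2$, where $H$ is the Hankel operator of the column $(P,Q)/D$. Any solution of $Pf+Qg=D$ on $\T$, analytic or not, has a pointwise orthogonal decomposition
\begin{equation}
\label{eq:kappa}
(f,g)=(\bar P,\bar Q)/\bar D+\kappa\,(-Q,P)/D,\qquad \abs{(f,g)}^2=1+\abs{\kappa}^2 .
\end{equation}

The next lemma is the familiar fact that an optimal controller has reduced order and a flat response. A proof is included because the coefficient bound is needed later.

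\begin{lem}
\label{lem:flat}
There are polynomials $U,V,p$ of degree at most $n-1$, with $p$ stable, such that
\[
PU+QV=Dp,\qquad \abs{(U,V)}=\abs{p}/\mathfrak b(P,Q)\ \text{ on }\T .
\]
If $\deg Q<n$, the coefficient of $\lambda^{n-1}$ in $U$ satisfies $\abs{U_{n-1}}\leq\abs{p(0)}$.
\end{lem}
\begin{proof}
Write $P^*,Q^*,D^*$ for the reversals of degree $n$. The polynomial $D^*$ has degree $n$ and all its zeros in the open disc, so $\Theta=D^*/D$ is a Blaschke product of degree $n$. Fix a polynomial solution $(f_1,g_1)$ of $Pf+Qg=D$. The solutions in $H^\infty$ are $(f_1,g_1)+q(-Q,P)/D$ with $q\in H^\infty$, and they have
\[
\Theta\kappa=(P^*g_1-Q^*f_1)/D+\Theta q .
\]
By the Nevanlinna--Pick theorem with multiplicities \citep{sarason1967}, a coset of $\Theta H^\infty$ has a unique element of least norm, and this element is a constant times a Blaschke product of degree $k\leq n-1$. Uniqueness makes its coefficients real. It can thus be written $\mu(\rev_kp)/p$ with $\mu$ real, $p$ stable and $\deg p\leq k$.

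By \eqref{eq:kappa}, the optimal pair $(f,g)$ has constant modulus $(1+\mu^2)^{1/2}$ on $\T$, and
\[
U:=pf=\frac{P^*p-\mu Q\rev_kp}{D^*},\qquad V:=pg=\frac{Q^*p+\mu P\rev_kp}{D^*}.
\]
These functions are analytic at every zero of $D^*$, so they are polynomials of degree at most $k$. If $\deg Q<n$, leading coefficients give $U_{n-1}=P(0)p_{n-1}/D(0)$. The maximum principle gives $\abs{P(0)}\leq D(0)$, and stability gives $\abs{p_{n-1}}\leq\abs{p(0)}$.
\end{proof}

\subsection{Impulse Response Bounds}

The following is a two-sided form of the inequality in \citep{boyd1987}.

\begin{lem}
\label{lem:hankel}
Let $f$ be rational of degree at most $m$, with no pole on $\T$. Then $\norm{f}_1\leq(2m+1)\norm{f}_\infty$. If $h$ is bounded on $\T$ and $h_k=0$ for all $k\geq1$, then
\begin{equation}
\label{eq:hankel}
\textstyle\sum_{k\geq1}\abs{f_k}\leq2m\norm{f-h}_\infty .
\end{equation}
\end{lem}
\begin{proof}
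The matrix $(f_{i+j+1})_{i,j\geq0}$ is a block of the operator of multiplication by $f-h$, so its norm is at most $\norm{f-h}_\infty$. By Kronecker's theorem, its rank is the number $m_+$ of poles of $f$ outside the disc, including infinity. Its diagonal and first superdiagonal together list all $f_k$ with $k\geq1$, and each has absolute sum at most the nuclear norm. This proves \eqref{eq:hankel} with $m_+$ in place of $m$. For the first claim, apply this with $h=0$ to $f(\lambda)$ and $f(1/\lambda)$, and add $\abs{f_0}\leq\norm{f}_\infty$.
\end{proof}

\section{Noise Thresholds}
\label{sec:thresholds}

\subsection{Problem Statement}

Two assumptions are used throughout.
\begin{itemize}
\item[A1] The plant is identifiable: $A$ and $B$ are coprime and $(a_n,b_{n-1})\neq(0,0)$.
\item[A2] An experiment consists of a finite horizon $T$ and a real solution of $Ay=Bu$ on $\mathbb Z$ with $\abs{u_t},\abs{y_t}\leq1$ for all $t\in\mathbb Z$.
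\end{itemize}
Some amplitude limit is needed, since otherwise scaling the signals would remove the noise. The limit in A2 also applies before and after the record. Every rest-to-rest experiment within range satisfies it.

The record $(\hat u,\hat y)$ consists of the samples that enter the dynamics at times $1,\dots,T$, each corrupted by an error of modulus at most $\epsilon>0$. Thus $\epsilon$ is a common fraction of the two signal ranges. The \emph{consistency set} $\pc$ contains the models $(A',B')$ for which some $(u',y')$ within $\epsilon$ of the record, sample by sample, satisfies $(A'y'-B'u')_t=0$ for $t=1,\dots,T$. It is closed and contains $\theta$. The compactness assumption of \citet{miller2022} holds exactly when $\pc$ is bounded.

\begin{prob}
\label{prob:main}
Find the supremum of the $\epsilon$ for which there is an experiment such that, for every admissible error sequence,
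\begin{itemize}
\item[a)] $\pc$ is compact (threshold $\ecp$);
\item[b)] one compensator stabilizes all of $\pc$ (threshold $\est$);
\item[c)] one compensator superstabilizes all of $\pc$ (threshold $\ess$).
\end{itemize}
\end{prob}
The experiment may depend on the plant, and the compensator order is unrestricted. The set $\pc$ depends only on the record, $n$ and $\epsilon$.

\subsection{Forward and Backward Margins}

By A1, each of the pairs $(A,B)$, $(A,\lambda B)$ and $(A^\#,B^\#)$ is coprime. They share one spectral factor, denoted $D$ from now on. Put $M=A/D$, $N=B/D$ and $d=D(0)$. The maximum principle and Parseval's identity give $1\leq d\leq(1+\norm{a}_2^2+\norm{b}_2^2)^{1/2}$. Define
\begin{gather}
\beta_0=\mathfrak b(A,B),\qquad \beta_+=\mathfrak b(A,\lambda B),\qquad \beta_-=\mathfrak b(A^\#,B^\#),\\
\beta=\min\{\beta_+,\beta_-\},\qquad \beta_c=\min\{\beta_0,\beta_-\}.
\end{gather}
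The forward margin $\beta_+$ includes the delay $Y(0)=0$ of the compensator. The backward margin $\beta_-$ belongs to the plant with time reversed. For $\bullet\in\{0,+,-\}$, let $(U_\bullet,V_\bullet,p_\bullet)$ be the corresponding polynomials of Lemma \ref{lem:flat}, and put $(f_0,g_0)=(U_0,V_0)/p_0$.

\begin{prop}
\label{prop:margins}
Let $\sigma_1\geq\dots\geq\sigma_n$ be the Hankel singular values of the column $(M,\lambda N)$. Then $\beta_+=(1-\sigma_1^2)^{1/2}$ and $\beta_-=\sigma_n$. Moreover,
\begin{equation}
\label{eq:delay}
1/\beta_0\leq1/\beta_+\leq1/\beta_0+d\abs{g_0(0)}\leq(1+d)/\beta_0 .
\end{equation}
\end{prop}
\begin{proof}
The matrix
\[
\frac1D\begin{bmatrix}A&-B^\#\\ \lambda B&A^\#\end{bmatrix}
\]
is analytic on the closed disc and unitary on $\T$. Its determinant $(\rev_nD)/D$ has degree $n$, so its Hankel operator is a partial isometry of rank $n$. If $H_1,H_2$ are the Hankel operators of its columns, then $H_1H_1^*+H_2H_2^*$ is an orthogonal projection of rank $n$. Hence $\norm{H_1}=\sigma_1$ and $\norm{H_2}^2=1-\sigma_n^2$. The Glover--McFarlane formula gives both identities.

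The number $1/\beta_+$ is the least norm of an analytic solution of $Af+Bg=D$ with $g(0)=0$. One such solution is $(f_0,g_0)-d\,g_0(0)(-N,M)$. This proves \eqref{eq:delay}.
\end{proof}

\subsection{Threshold Bounds}

\begin{thm}
\label{thm:main}
Under A1 and A2, with $\beta=\min\{\sigma_n,(1-\sigma_1^2)^{1/2}\}$,
\begin{equation}
\frac{\beta}{112\,n}\leq\ess\leq\est\leq8000\,n\beta,\qquad
\est\geq\frac\beta6,\qquad
\frac{\beta_c}{6}\leq\ecp\leq36\,n\beta_c .
\end{equation}
In particular, $\est\leq Cn^2\ess$ and $\ecp\leq Cn^2(1+d)\,\ess$ for an absolute constant $C$.
\end{thm}
\begin{proof}
Superstability implies stability. The lower bounds are Theorems \ref{thm:ss} and \ref{thm:st}, and the upper bounds are Theorems \ref{thm:unbounded} and \ref{thm:delay}. The last claim uses $\beta_c\leq(1+d)\beta$, which follows from \eqref{eq:delay}.
\end{proof}

The constants have not been optimized. They do not depend on the gain of the plant, the distance of its poles from $\T$, or the distance between its poles and zeros.

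\section{Control below the Threshold}
\label{sec:below}

\subsection{Excitation}

\begin{lem}
\label{lem:excite}
For all $\epsilon,\delta>0$ there is a rest-to-rest experiment such that, for every admissible error sequence, each $v\in\pc$ satisfies
\begin{equation}
\label{eq:tube}
\abs{R_v}\leq6\epsilon\abs{D}\abs{v}+\delta\norm{v}_1\quad\text{on }\T .
\end{equation}
\end{lem}
\begin{proof}
Implied constants in this proof are independent of $v$ and of the errors. The function $\abs{R_v}-6\epsilon\abs{D}\abs{v}$ has Lipschitz constant $O(\norm{v}_1)$ on $\T$. It therefore suffices to obtain \eqref{eq:tube}, with $\delta/2$, on a fine finite grid in $\T\setminus\{\pm1\}$.

For a grid point $z$, set $\xi_t=0.95\operatorname{Re}(z^{-t})/\abs{D(z)}$. The signals $u=A\xi$ and $y=B\xi$ solve the dynamics and have amplitude at most $0.95$. Multiply $\xi$ by a trapezoidal envelope of height one, with ramps slow enough that $\abs{u_t},\abs{y_t}\leq1$. Place the resulting finitely supported trajectories one after another within the horizon.

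Let $v=(E,F)\in\pc$. Some trajectory of $v$ differs from $(u,y)$ by sequences $e^u,e^y$ bounded by $2\epsilon$. Inside the plateau belonging to $z$,
\[
R_v\xi=Fu-Ey=Fe^u-Ee^y .
\]
Multiply by $z^t$ and average over $K$ consecutive times. Since $z^2\neq1$,
\[
\frac{0.95\,R_v(z)}{2\abs{D(z)}}=F(z)\,m^u-E(z)\,m^y+O(\norm{v}_1/K),
\]
where $m^u,m^y$ are the averages of $z^te^u_t$ and $z^te^y_t$. Here $\abs{(m^u,m^y)}\leq2\sqrt2\,\epsilon$ and $4\sqrt2/0.95<6$. Long enough plateaus give the claim.
\end{proof}

\subsection{Forward and Backward Loops}

For $v=(E,F)\in\V$, define on $\T$ the components of $v/D$ along and across the plant,
\begin{equation}
\label{eq:taunu}
\tau=\frac{E\bar A+F\bar B}{\abs{D}^2},\qquad \nu=\frac{R_v}{D^2},\qquad \abs{\tau}^2+\abs{\nu}^2=\abs{v/D}^2 .
\end{equation}
If $Af+Bg=D$ on $\T$ and $\kappa$ is as in \eqref{eq:kappa}, direct substitution gives
\begin{equation}
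\label{eq:loop}
\phi:=\frac{Ef+Fg}{D}=\tau+\kappa\nu,\qquad \frac vD=\phi\,(M,N)+\nu\,(-g,f).
\end{equation}
The forward and backward loops of $v$ are
\begin{equation}
\phi_+=\frac{EU_++\lambda FV_+}{Dp_+},\qquad
\phi_-(\lambda)=\frac{E^\#U_-+F^\#V_-}{Dp_-}(1/\lambda).
\end{equation}
The function $\phi_+$ is analytic on the closed disc, has degree at most $2n-1$, and satisfies $\phi_+(0)=E(0)$. The function $\phi_-$ is analytic on $\abs{\lambda}\geq1$, including infinity.

Both loops have the form \eqref{eq:loop}. The pair $(f,g)$ is $(U_+,\lambda V_+)/p_+$ for the first, and $D\,(\lambda^{-n}\bar U_-,\lambda^{1-n}\bar V_-)/\overline{Dp_-}$ for the second. These pairs have constant moduli $1/\beta_\pm$ on $\T$, so
\begin{equation}
\label{eq:close}
\abs{\phi_\pm-\tau}\leq(\beta^{-2}-1)^{1/2}\abs{\nu}\quad\text{on }\T .
\end{equation}

\begin{lem}
\label{lem:rigid}
Every model $v$ satisfies
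\[
\norm{\phi_+-1}_1\leq(8n-4)\norm{\nu}_\infty/\beta,\qquad
\norm{v/D}_\infty\leq1+8n\norm{\nu}_\infty/\beta .
\]
\end{lem}
\begin{proof}
By \eqref{eq:close}, $\norm{\phi_+-\phi_-}_\infty\leq2\norm{\nu}_\infty/\beta$. The expansion of $\phi_-$ has no positive powers of $\lambda$, so \eqref{eq:hankel} gives the first bound. The second identity in \eqref{eq:loop} gives $\abs{v/D}\leq\abs{\phi_+}+\abs{\nu}/\beta$, and hence the second bound.
\end{proof}

\subsection{Superstabilization}

\begin{thm}
\label{thm:ss}
Let $\epsilon<\beta/(112n)$. There are an experiment and a compensator $(X,Y)$ such that, for every admissible error sequence, $\pc$ is compact and
\[
\norm{A'X+B'Y-1}_1\leq112\,n\epsilon/\beta<1\qquad\forall(A',B')\in\pc .
\]
\end{thm}
\begin{proof}
Use Lemma \ref{lem:excite} with $\delta$ so small that $\delta\norm{v}_1\leq\epsilon\norm{v/D}_\infty\min_\T\abs{D}^2$ on the finite-dimensional space $\V$. For $v\in\pc$, put $\Lambda=\norm{v/D}_\infty$. Then \eqref{eq:tube} gives $\norm{\nu}_\infty\leq7\epsilon\Lambda$, and Lemma \ref{lem:rigid} gives
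\[
\Lambda\leq1+56\,n\epsilon\Lambda/\beta\leq1+\Lambda/2 .
\]
Thus $\Lambda\leq2$, so $\pc$ is compact and $\norm{\phi_+-1}_1\leq(112n-56)\epsilon/\beta$.

Let $q$ be a Taylor polynomial of $1/(Dp_+)$, and set $(X,Y)=q\,(U_+,\lambda V_+)$. This is a compensator, because $U_+(0)=D(0)p_+(0)$. The closed-loop polynomial of $v$ is $(qDp_+)\phi_+$, and
\[
\norm{(qDp_+)\phi_+-1}_1\leq\norm{\phi_+-1}_1+2\norm{qDp_+-1}_1 .
\]
The last term does not depend on $v$. It tends to zero as the Taylor degree grows, since $Dp_+$ is stable. Choose the degree so that this term is at most $56\epsilon/\beta$.
\end{proof}

\begin{rem}
The transfer function $Y/X=\lambda V_+/U_+$ has order at most $n$. All further order lies in the common factor $q$, which is stable because it divides a superstable polynomial.
\end{rem}

\begin{rem}
The proof applies to any record with $\pc$ satisfying \eqref{eq:tube} for this $\delta$. It shows that Problem 1 of \citet{miller2022} has value below one at a large enough compensator order. Solving that problem requires only the record.
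\end{rem}

\subsection{Stabilization and Compactness}

\begin{thm}
\label{thm:st}
If $\epsilon<\beta/6$, there is an experiment for which one compensator of order at most $n$ stabilizes $\pc$ under every admissible error sequence. If $\epsilon<\beta_c/6$, there is an experiment for which $\pc$ is always compact.
\end{thm}
\begin{proof}
For $\delta\geq0$, let $\K_\delta$ be the compact set of $v\in\V$ that satisfy $\norm{v}_1=1$ and \eqref{eq:tube}. These sets decrease to $\K_0$ as $\delta\to0$.

Suppose that $6\epsilon<\beta$, and take $v\in\K_0$. Divide out the common zeros of its entries on $\T$. The result is a pair $v'=(E',F')\in\V$ that does not vanish on $\T$ and whose components obey $\abs{\nu}<\beta\abs{v'/D}$. By \eqref{eq:taunu} and \eqref{eq:close}, its loops satisfy $\abs{\phi_\pm-\tau}<\abs{\tau}$ on $\T$. They therefore have no zeros on $\T$ and have equal winding numbers.

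The winding number of $\phi_+$ is nonnegative and that of $\phi_-$ is nonpositive, so both are zero. In particular $\phi_-(\infty)\neq0$, which forces $\deg E'=n$ or $\deg F'=n-1$. No factor was thus removed from $v$, and $EU_++\lambda FV_+$ is stable.

Stability is an open condition, so it also holds on $\K_\delta$ for small $\delta>0$. By Lemma \ref{lem:excite} and homogeneity, $(U_+,\lambda V_+)/U_+(0)$ stabilizes $\pc$.

If $6\epsilon<\beta_c$, repeat the argument with $(EU_0+FV_0)/(Dp_0)$ in place of $\phi_+$. Its value at zero is $E(0)$. Hence $\abs{E(0)}$ is bounded away from zero on $\K_\delta$ for small $\delta$. Models have $E(0)=1$, so $\pc$ is bounded.
\end{proof}

\section{Obstructions above the Threshold}
\label{sec:above}

In this section the experiment is arbitrary, and $\pc$ is the consistency set at level $\epsilon$ when all errors happen to be zero. If the actual errors are at most $\epsilon'<\epsilon$, the same obstructions hold with $\epsilon-\epsilon'$ in place of $\epsilon$, by the triangle inequality.

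\subsection{Consistent Models}

For a polynomial pair $v$ that does not vanish on $\T$, let
\begin{equation}
\chi(v)=\max_\T\frac{\abs{R_v}}{\abs{D}\abs{v}} .
\end{equation}
The quotient is the chordal distance between the complex lines spanned by $\theta(\lambda)$ and $v(\lambda)$. The function $\chi$ is continuous and invariant under scaling. Put $L=18n$.

\begin{lem}
\label{lem:consistent}
If a model $v$ does not vanish on $\T$ and $L\chi(v)\leq\epsilon$, then $v\in\pc$.
\end{lem}
\begin{proof}
A rational function without poles on $\T$ acts on bounded two-sided sequences by convolution, with norm $\norm{\cdot}_1$. Read $\bar A$ as $A(1/\lambda)$, and likewise for the other polynomials. Since $Ay=Bu$, the sequence $\xi=\abs{D}^{-2}(\bar Au+\bar By)$ satisfies $A\xi=u$ and $B\xi=y$. For $v=(E,F)$, define the real sequences
\[
(e^u,e^y)=\abs{v}^{-2}(\bar F,-\bar E)\,R_v\,\xi .
\]
Then $Fe^u-Ee^y=R_v\xi=Fu-Ey$, so $(u-e^u,y-e^y)$ is a trajectory of $v$.

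Each of the four transfer functions from $(u,y)$ to $(e^u,e^y)$ has modulus at most $\chi(v)$ on $\T$. Each has degree at most $4n$, as is seen by multiplying numerator and denominator by $\lambda^{2n}$. Lemma \ref{lem:hankel} bounds $e^u$ and $e^y$ by $2(8n+1)\chi(v)\leq\epsilon$.
\end{proof}

\subsection{Unbounded Consistency Sets}

An optimal controller, forward or backward, gives a direction in which $\pc$ can escape to infinity.

\begin{lem}
\label{lem:direction}
Some $v\in\V_0$ does not vanish on $\T$ and has $\chi(v)\leq2\beta_c$.
\end{lem}
\begin{proof}
If $\beta_c\geq1/2$, take $v=(\lambda,0)$. Otherwise let $(U,V,p)$ be the polynomials of Lemma \ref{lem:flat} for a pair that attains $\beta_c$. Set
\[
w=\begin{cases}(-\lambda V,\ \lambda U)&\text{for the pair }(A,B),\\
(-\rev_nV,\ \rev_{n-1}U)&\text{for the pair }(A^\#,B^\#).\end{cases}
\]
Then $R_w$ equals $\lambda Dp$ or $\rev_{2n-1}(Dp)$, and $\abs{w}=\abs{p}/\beta_c$ on $\T$. Hence $\chi(w)=\beta_c$.

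Both $B$ and $B^\#$ have degree below $n$, so $\abs{U_{n-1}}\leq\abs{p(0)}$. Define $v$ in the same way as $w$, with $U$ replaced by
\[
U-\frac{U_{n-1}}{p(0)}\rev_{n-1}p .
\]
This polynomial has degree at most $n-2$, which gives $v\in\V_0$ in both cases. On $\T$ we have $\abs{v-w}\leq\abs{p}=\beta_c\abs{w}$. Thus $v$ does not vanish, and $\abs{\det(w,v)}=\abs{\det(w-v,v)}\leq\beta_c\abs{w}\abs{v}$. The triangle inequality for the chordal metric gives $\chi(v)\leq2\beta_c$.
\end{proof}

\begin{thm}
\label{thm:unbounded}
If $\epsilon>2L\beta_c$, then $\pc$ is unbounded and no compensator stabilizes it.
\end{thm}
\begin{proof}
Take $v$ from Lemma \ref{lem:direction}. For every $v'=(E',F')$ near $v$ in $\V_0$ and all large $t$,
\[
\chi(\theta+tv')=\chi(v'+\theta/t)<\epsilon/L .
\]
By Lemma \ref{lem:consistent}, $\theta+tv'\in\pc$, so $\pc$ is unbounded.

Stable polynomials of bounded degree with constant term one have bounded coefficients. A compensator stabilizing $\pc$ must therefore have $E'X+F'Y=0$ on an open subset of $\V_0$, and so on all of $\V_0$. The choice $v'=(\lambda,0)$ gives $X=0$, which contradicts $X(0)=1$.
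\end{proof}

\subsection{Compensator Delay}

It remains to replace $\beta_0$ by $\beta_+$. By \eqref{eq:delay}, this is immediate unless $d$ is large. For large $d$, two short segments of consistent models supply the obstruction.

\begin{lem}
\label{lem:segments}
If $d\geq32$, there are $v_1,v_2\in\V_0$ whose components $\nu_i=R_{v_i}/D^2$ satisfy, on $\T$,
\[
\abs{v_i}\leq3\abs{D}/\beta_0,\qquad \abs{\nu_i}\leq2,\qquad \abs{\nu_1}+\abs{\nu_2}\geq1/3 .
\]
\end{lem}
\begin{proof}
Let $\Theta=(\rev_nD)/D$. The identity $D\rev_nD=AA^\#+\lambda BB^\#$ gives $\Theta=M\cdot(A^\#/D)+O(\lambda^2)$. The Taylor coefficients of $M$ and $A^\#/D$ have modulus at most one, and $M(0)=1/d$. Hence
\begin{equation}
\label{eq:theta}
\abs{\Theta(0)}\leq1/32,\qquad \abs{\Theta'(0)}\leq\abs{M'(0)}+1/32 .
\end{equation}
The polynomial $D_1=D-\Theta(0)\rev_nD$ has degree at most $n-1$, and $\abs{D_1/D-1}\leq1/32$ on the closed disc. Take $v_1=(\lambda D_1,0)$, so that $\nu_1=-\lambda ND_1/D$. There are two cases for $v_2$.

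\textit{Case 1: $A(z)=0$ for some $z\in[-1/8,1/8]$.} Then $N(z)g_0(z)=1$, so $\abs{N(z)}\geq\beta_0$. Put
\[
v_2=\frac{\lambda}{\lambda-z}\left[(0,D_1)-\frac{D_1(z)}{B(z)}(A,B)\right],\qquad
\nu_2=\frac{\lambda}{\lambda-z}\,\frac{MD_1}{D}.
\]
The bracket vanishes at $z$, so $v_2\in\V_0$. Also $\abs{v_2}\leq\frac87\cdot\frac{33}{32}(1+1/\beta_0)\abs{D}\leq3\abs{D}/\beta_0$ on $\T$.

\textit{Case 2: $M>0$ on $[-1/8,1/8]$.} Evaluating the Taylor series at $\pm1/8$ gives $0<\frac1{32}-\frac18\abs{M'(0)}+\frac1{56}$. By \eqref{eq:theta}, $\abs{\Theta'(0)}<0.43$. Since $\rev_{n-1}D_1=D(\Theta-\Theta(0))/\lambda$, the number
\[
\rho=\frac{(\rev_{n-1}D_1)(0)}{D_1(0)}=\frac{\Theta'(0)}{1-\Theta(0)^2}
\]
has modulus below $1/2$. The polynomial $D_2=D_1-\rho\rev_{n-1}D_1$ has degree at most $n-2$, and $\frac{31}{64}\leq\abs{D_2/D}\leq\frac{99}{64}$ on $\T$. Take $v_2=(0,\lambda D_2)$, so that $\nu_2=\lambda MD_2/D$.

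In both cases $\abs{N}/3\leq\abs{\nu_1}\leq2$ and $\abs{M}/3\leq\abs{\nu_2}\leq2$. Finally, $\abs{M}+\abs{N}\geq1$ on $\T$.
\end{proof}

\begin{thm}
\label{thm:delay}
If one compensator stabilizes $\pc$, then $\epsilon\leq444L\beta$.
\end{thm}
\begin{proof}
Theorem \ref{thm:unbounded} gives $\epsilon\leq2L\min\{\beta_0,\beta_-\}$, so it suffices to prove $\epsilon\leq444L\beta_+$. If $d<32$, this follows from \eqref{eq:delay}.

Let $d\geq32$, take $v_i=(E_i,F_i)$ from Lemma \ref{lem:segments}, and put $r=\epsilon/(12L)\leq\beta_0/6$. For real $\abs{t}\leq r$ we have $\abs{tv_i}\leq\abs{D}/2$ on $\T$. Hence $\chi(\theta+tv_i)\leq4r$, and $\theta+tv_i\in\pc$ by Lemma \ref{lem:consistent}.

Let $(X,Y)$ stabilize $\pc$, and put $(f,g)=D(X,Y)/(AX+BY)$. This pair solves $Af+Bg=D$. Therefore $(f,g)=(f_0,g_0)+q(-N,M)$, where $q=f_0g-g_0f$ is analytic on the closed disc. The coefficients in \eqref{eq:kappa} of the two pairs satisfy $\kappa=\kappa_0+q$ and $\abs{\kappa_0}\leq1/\beta_0$. The condition $g(0)=0$ gives $q(0)=-d\,g_0(0)$.

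The closed-loop polynomial of $\theta+tv_i$ is $(AX+BY)(1+ts_i/r)$, where $s_i=r(E_if+F_ig)/D$. Stability for all $\abs{t}\leq r$ means that $s_i$ omits $(-\infty,-1]\cup[1,\infty)$ on the closed disc. The map $z\mapsto2z/(1+z^2)$ is conformal from the open disc onto the complement of these rays. Since $s_i(0)=0$, we may write $s_i=2z_i/(1+z_i^2)$ with $z_i$ analytic on the closed disc, $\abs{z_i}<1$ and $z_i(0)=0$. The function $h=(1+z_1^2)(1+z_2^2)$ then satisfies
\[
h(0)=1,\qquad\abs{h}\leq4,\qquad\abs{hs_i}\leq4 .
\]

By \eqref{eq:loop}, $s_i=r(\tau_i+\kappa\nu_i)$ on $\T$, with $r\abs{\tau_i}\leq1/2$. Lemma \ref{lem:segments} gives $r\abs{\kappa}/3\leq\abs{s_1}+\abs{s_2}+1$, and so $\abs{h\kappa}\leq36/r$. The maximum principle for $hq$ yields
\[
d\abs{g_0(0)}=\abs{h(0)q(0)}\leq36/r+4/\beta_0 .
\]
By \eqref{eq:delay}, $1/\beta_+\leq36/r+5/\beta_0\leq37/r$. Hence $\epsilon=12Lr\leq444L\beta_+$.
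\end{proof}

\section{Examples}
\label{sec:examples}

Both examples use only uncertainty in the gain. For the error-free record of any experiment, the models $(A,(1\pm\epsilon)B)$ are consistent, as witnessed by $(u,(1\pm\epsilon)y)$. If $(X,Y)$ superstabilizes both, then the average and the difference of their closed loops give
\begin{equation}
\label{eq:gain}
\norm{AX+BY-1}_1<1,\qquad\norm{BY}_1<1/\epsilon .
\end{equation}

\subsection{Linear Loss at Every Compensator Order}

\begin{thm}
\label{thm:linear}
There is an absolute constant $c_0>0$ such that, for each $n\geq130$, some plant satisfying A1 has $\beta\geq c_0$ and $\ess\leq520/n$. For this plant, $\est/\ess\geq c_0n/3120$.
\end{thm}
\begin{proof}
Write $n=4m+\ell$, where $m$ is a positive multiple of $32$ and $2\leq\ell\leq129$. Put $r_j=\tanh j$. For angles $\omega_1,\dots,\omega_m$, define
\[
\alpha_t=\frac1m\sum_{k=1}^m r_{2k-1}^t\cos(t\omega_k),\qquad
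\alpha'_t=\frac1m\sum_{k=1}^m r_{2k}^t\cos(t\omega_k).
\]
The radii increase within $(0,1)$, so $\abs{\alpha_t-\alpha_t'}\leq\frac1m\sum_k(r_{2k}^t-r_{2k-1}^t)\leq1/m$ for all $t\geq0$.

\textit{Choice of angles.} Draw the angles independently and uniformly from $[0,2\pi)$. For fixed $t\geq1$, Hoeffding's inequality bounds the probability that $\frac1m\sum_k\abs{\cos(t\omega_k)}>0.9$ by $\exp(-2m(0.9-2/\pi)^2)<e^{-m/8}$. By a union bound, some choice has $\abs{\alpha_t}\leq0.9$ for all $1\leq t<e^{m/8}$. If $t\geq e^{m/8}$ and $k\leq m/32$, then $1-r_{2k-1}\geq e^{-4k}\geq1/t$, so $r_{2k-1}^t<1/2$. For this choice of angles,
\begin{equation}
\label{eq:alpha}
\abs{\alpha_t}\leq63/64\qquad\forall t\geq1 .
\end{equation}

\textit{The plant.} Let $Z_1$ list the $2m$ points $r_{2k-1}e^{\pm i\omega_k}$, and let $Z_2$ list the $2m$ points $r_{2k}e^{\pm i\omega_k}$. Put $\pi_j=\prod_{\zeta\in Z_j}(1-\zeta\lambda)$, and let $\Phi_j=(\rev_{2m}\pi_j)/\pi_j$ be the Blaschke product with zeros $Z_j$. With $W=\pi_1\pi_2/\Phi_1(0)$, take
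\[
A=W\Phi_1,\qquad B=\lambda^{\ell-1}W\Phi_2 .
\]
These polynomials are coprime, $A(0)=1$ and $\deg B=n-1$, so A1 holds. Moreover $D=\sqrt2\,W$, and
\[
(A,\lambda B)/D=(\Phi_1,\lambda^\ell\Phi_2)/\sqrt2,\qquad
(A^\#,B^\#)/D=(\lambda^\ell\Phi_2,\Phi_1)/\sqrt2 .
\]

\textit{The margins.} At a point of modulus $\tanh s$, a Blaschke factor whose zero has modulus $\tanh j$ is at least $\tanh\abs{s-j}$ in modulus. Each $s\geq0$ is at distance at least $1/2$ from all odd integers or from all even integers. Throughout the disc, therefore,
\[
\abs{\Phi_1}+\abs{\lambda^\ell\Phi_2}\geq\tanh^{129}(1/2)\prod_{j\geq0}\tanh^4(2j+1/2)>0 .
\]
The corona theorem \citep{carleson1962} states that two functions in the unit ball of $H^\infty$ with such a lower bound admit a B\'ezout solution whose norm is controlled by that bound alone. Hence $\beta_\pm\geq c_0$.

\textit{The obstruction.} Suppose that \eqref{eq:gain} holds, and put $S=AX+BY$ and $G=BY$. The average of $S$ over $Z_1$ is $\sum_t\alpha_tS_t$, which is at least $1/64$ by \eqref{eq:alpha}. Since $S=G$ on $Z_1$ and $G=0$ on $Z_2$,
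\[
\frac1{64}\leq\sum_t\alpha_tG_t=\sum_t(\alpha_t-\alpha'_t)G_t\leq\frac{1}{m\epsilon}.
\]
Thus $\ess\leq64/m\leq520/n$. Theorem \ref{thm:st} gives $\est\geq c_0/6$.
\end{proof}

The factor $n$ in Theorem \ref{thm:ss} is therefore of the right order.

\subsection{Unbounded Loss at Fixed Compensator Order}

\citet{miller2022} observe numerically that order beyond that of the deadbeat compensator improves the data-driven design. The next result shows that the extra order can be indispensable, and that it cannot be bounded in terms of $n$ and a lower bound on $\beta$.

\begin{prop}
\label{prop:order}
Let $n=4$, $A=(1-\rho\lambda)^2$ and $B=\lambda(\lambda-\rho)^2$, with $0<\rho<1$. Then $\beta\geq1/\sqrt2$ and $\ess\geq1/634$ for every $\rho$. For any fixed $\epsilon>0$ and $k$, and all $\rho$ close enough to one, no compensator of order at most $k$ superstabilizes the consistency set of any error-free record.
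\end{prop}
\begin{proof}
Here A1 holds, $D=\sqrt2A$ and $B^\#=A$. The constant solutions $(\sqrt2,0)$ and $(0,\sqrt2)$ show that $\beta_\pm\geq1/\sqrt2$. Theorem \ref{thm:ss} gives the bound on $\ess$.

Suppose that \eqref{eq:gain} holds at order at most $k$ along a sequence $\rho\to1$. Then $BY$ and $AX$ are bounded. Multiplication by $(1-\lambda)^2$ is injective on polynomials of degree at most $k$, so $X$ and $Y$ are bounded as well. A subsequential limit $S$ of $AX+BY$ has $S(0)=1$, $\norm{S-1}_1\leq1$ and a double zero at $\lambda=1$. The equation $S(1)=0$ forces $S_t\leq0$ for all $t\geq1$ and $\sum_{t\geq1}S_t=-1$. Then $S'(1)\leq-1$, a contradiction.
\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{Sinusoidal Experiments}

A \emph{sinusoidal experiment} is a finite family of separate records of steady-state trajectories $(u_t,y_t)=\operatorname{Re}(wz^{-t})$. Here $z\in\T$, and $w$ is a complex multiple of $\theta(z)$ with entries of modulus at most one. A model is consistent if it is consistent with each record. Define $\ess^{\sin}$ and $\est^{\sin}$ as in Problem \ref{prob:main}, using these experiments.

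\begin{thm}
Under A1,
\[
\beta/6\leq\est^{\sin}\leq628\,\beta,\qquad\ess^{\sin}\geq\beta/(112\,n).
\]
The supremum of $\est^{\sin}/\ess^{\sin}$ over all plants satisfying A1 lies between $cn$ and $Cn$, for absolute constants $c,C>0$.
\end{thm}
\begin{proof}
The proof of Lemma \ref{lem:excite} applies with one record per grid point and no envelopes. Theorems \ref{thm:ss} and \ref{thm:st} then give the lower bounds.

For a model $v$ that does not vanish on $\T$, project $w$ orthogonally onto the line spanned by $v(z)$. This gives a trajectory of $v$ within $\sqrt2\,\chi(v)$ of the error-free record. Lemma \ref{lem:consistent} therefore holds with $L=\sqrt2$. The rest of Section \ref{sec:above} uses the experiment only through that lemma, and $444\sqrt2<628$.

The argument for \eqref{eq:gain} is unchanged, so Theorem \ref{thm:linear} gives the lower bound on the ratio for $n\geq130$. For smaller $n$ the ratio is at least one.
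\end{proof}

\subsection{Direct Feedthrough}

The closed loop remains well posed if $Y(0)\neq0$ is allowed. Section \ref{sec:below} then applies with $(U_0,V_0,p_0)$ in place of $(U_+,\lambda V_+,p_+)$, and with $\beta_c$ in place of $\beta$. The proof of Theorem \ref{thm:unbounded} does not use $Y(0)=0$. For this class of compensators,
\begin{equation}
\frac{\beta_c}{112\,n}\leq\ess\leq\est\leq36\,n\beta_c,\qquad \ecp\leq4032\,n^2\,\ess .
\end{equation}
Thus, if some experiment guarantees a compact consistency set at level $\epsilon$, then some experiment guarantees superstabilization at each level below $\epsilon/(4032n^2)$.

\subsection{Fewer Input Lags}

Suppose that the plant and the models have $1\leq n_b\leq n-2$ input lags. Restrict $\V$ accordingly, put $F^\#=\rev_{n_b}F$, and require $(a_n,b_{n_b})\neq(0,0)$ in A1. Section \ref{sec:below} then holds with $n_b$ in place of $n-1$ as the degree bound on $F$, so the three lower bounds persist with the corresponding $\beta_-$. The upper bounds are not claimed for these classes, since Lemma \ref{lem:direction} removes only one coefficient.

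\section{Conclusion}
\label{sec:conclusion}

For identifiable ARX plants with lags $(n,n-1)$ and amplitude-limited experiments, the worst-case EIV noise that stabilization or superstabilization can tolerate is determined, within a factor $O(n)$, by the forward and backward stability margins. Superstability therefore loses only a polynomial factor in $n$, provided that the compensator order may grow.

For sinusoidal experiments the worst-case loss has exact order $n$. For general experiments it is shown only to lie between orders $n$ and $n^2$. Other open questions are the horizon needed to approach the thresholds, the design of experiments without knowledge of the plant, and the multivariable case.

\end{document}
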